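# Switching Costs in a Multi-Armed Bandit Problem with a Variation Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision maker pulls one of $K$ arms in each of $T$ periods, pays one unit whenever she changes arms, and is compared with the best single arm. Up to logarithmic factors, the optimal regret is $\sqrt{KT}$ when rewards are stationary and $K^{1/3}T^{2/3}$ when they change arbitrarily. We determine the rate between these extremes. If the total variation of the mean rewards over time is at most $V$, the minimax regret is
$$\sqrt{KT}+K^{1/3}V^{2/9}T^{4/9}$$
up to logarithmic factors, for all $2\le K\le T$ and $0\le V\le T$. Thus switching costs leave the square-root rate intact until the variation reaches $K^{3/4}T^{1/4}$. The lower bound holds even if the same arm is always best. The upper bound allows the budget to be spent in any way, including through abrupt changes.

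## 1 Introduction

**Background and motivation.** In a multi-armed bandit (MAB) problem, a decision maker repeatedly selects an action and observes the reward of that action only. Changing actions is often costly: a production line must be reconfigured, a supplier replaced, or a new price announced. The decision maker must then decide how often to move between actions, as well as how much to sample each one.

With stationary rewards, long runs on each arm are as informative as interleaved samples, and switching costs have little effect (Agrawal et al. 1988). The minimax regret remains $\sqrt{KT}$ up to logarithmic factors (Cesa-Bianchi et al. 2013; Simchi-Levi and Xu 2019). With arbitrary rewards, a difference between two runs may reflect a change in the environment rather than a difference between the arms. Dekel et al. (2014) used this ambiguity to show that the minimax regret rises to $K^{1/3}T^{2/3}$ up to a logarithmic factor, matching the upper bound of Arora et al. (2012). Gan (2026) has since found the exact logarithmic factor.

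The hard instances of Dekel et al. move by an almost constant amount in every period. They do not explain what happens when the environment changes slowly or rarely. How much non-stationarity does it take for switching costs to matter, and how does the regret grow beyond that point?

Besbes, Gur and Zeevi (2019) supply a scale on which to ask this question. They bound the cumulative change in mean rewards by a *variation budget* $V$. They then divide time into batches whose length balances drift against sampling noise. Their problem has free switching and a dynamic benchmark. We show that the same balance determines how much can be learned from one switch.

**Main contributions.**

*Minimax regret.* We prove lower and upper bounds of order $\sqrt{KT}+K^{1/3}V^{2/9}T^{4/9}$ that agree up to powers of $\log T$. For fixed $K$ and $V=T^\beta$, the optimal exponent of $T$ is
$$\max\Big\{\frac12,\ \frac{4+2\beta}{9}\Big\}.$$
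To our knowledge, this exponent was not previously determined for any $0<\beta<1$.

*Comparing arms with few switches.* Our policy is built on a routine that estimates the cumulative difference between two drifting arms with negligible bias. The estimate is noisy when the arms are far apart. In that case the routine earns enough extra reward to pay for the noise.

**Relation to earlier work.** The closest result is that of Dekel et al. (2014), whose multi-scale random walk and switch-counting argument enter our lower bound. We run the walk on batches and also account for the information obtained inside each batch. Later work gives gap-dependent bounds (Rouyer et al. 2021; Amir et al. 2022) and treats feedback graphs (Cesa-Bianchi et al. 2026). These guarantees are not expressed in terms of a variation budget.

Wei and Luo (2018) and Bubeck et al. (2019) bound regret by the variation of the *realized* rewards, without switching costs. Under sampling noise this variation is of order $T$, even when $V=0$. Running the policy of Bubeck et al. on averages over blocks of length $b$ gives, for fixed $K$ and up to logarithms, regret $b(V+Tb^{-3/2})^{1/2}+T/b$. Optimizing $b$ gives $T^{3/5}+V^{1/4}T^{1/2}$. Our rate improves polynomially on both this bound and $T^{2/3}$ for every $0\le\beta<1$.

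We use log-barrier mirror descent as in those two papers. The idea of offsetting a second-moment term by favoring a recently successful arm is due to Bubeck et al. Gan (2026) uses reward-dependent detours for a related purpose, and also gives extra weight to observations near switching times. Our local estimates follow the bandwidth selection principle of Lepski (1990).

**Structure of the paper.** Section 2 defines the problem. Section 3 presents the lower bound and the policy. Section 4 considers a misspecified budget. The theorems are proved in the Appendix.

## 2 Problem Formulation

There are $K\ge2$ arms and $T\ge K$ periods. The reward vectors $X_t=(X_t^1,\dots,X_t^K)\in[0,1]^K$ are independent across periods, and their distributions are fixed before play begins. Write $\mu_t^k=\mathbb E X_t^k$.

**Temporal variation.** Following Besbes et al. (2019), let
$$\mathcal V(\mu)=\sum_{t=1}^{T-1}\max_k|\mu_{t+1}^k-\mu_t^k|.$$

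**Policies, switches, and regret.** A policy $\pi$ chooses an arm $\pi_t$ using past observations and private randomness, and then observes $X_t^{\pi_t}$. Set $\pi_0=0$, and let $S=\sum_{t=1}^T\mathbf 1\{\pi_t\ne\pi_{t-1}\}$ be the number of switches. The regret is
$$R^\pi=\max_k\sum_{t=1}^T\mu_t^k-\mathbb E\Big[\sum_{t=1}^T\mu_t^{\pi_t}-S\Big].$$

**Variation budget and minimax regret.** For $V\in[0,T]$, let $\mathcal R^\pi(V,T)$ be the supremum of $R^\pi$ over all reward distributions with $\mathcal V(\mu)\le V$. The minimax regret is $\mathcal R^*(V,T)=\inf_\pi\mathcal R^\pi(V,T)$, where policies may depend on $K$, $T$ and $V$.

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line. The notation $\widetilde O,\widetilde\Theta$ hides powers of $\log T$.

## 3 Analysis of the Minimax Regret

### 3.1 Lower bound

**Theorem 1 (Lower bound for every policy).** *For all $2\le K\le T$, all $V\in[0,T]$, and every policy $\pi$,*
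$$\mathcal R^\pi(V,T)\ge c\Big(\sqrt{KT}+\frac{K^{1/3}V^{2/9}T^{4/9}}{\log T}\Big).$$
*This holds even for Bernoulli rewards with one arm that is best in every period.*

**Key ideas in the proof of Theorem 1.** All arms follow a common random trend, and one has a small advantage $\varepsilon$. The trend is constant on batches of length $\Delta\approx(T/V)^{2/3}$. The budget lets it move by about $\sigma\approx(V/T)^{1/3}$ between batches.

A comparison across batches is blurred by the trend. A comparison within a batch is blurred by sampling noise, which has the same order $\Delta^{-1/2}\approx\sigma$. Each switch therefore supplies information of order at most $\varepsilon^2/\sigma^2$, ignoring logarithms. A policy must either make about $K\sigma^2/\varepsilon^2$ switches or lose about $\varepsilon T$ in reward. Equating these quantities gives the second term.

### 3.2 A near-optimal policy

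We first describe how two arms, labelled 1 and 2, are compared over a *window*. A window consists of $n$ *slots*, each of $n$ periods, where $n\ge16$ is a power of 4. The arm played is constant within a slot. Let $y_r^a$ be the average reward of arm $a$ in slot $r$, whether or not it is observed. Set
$$\lambda=\sqrt{5\log T},\qquad \rho=\lambda/\sqrt n,\qquad \rho_i=2^{-i/2}\rho .$$

**Local estimates.** For odd $r$, the *doubling schedule from $r$* plays arms $1,2,1,2,\dots$ in consecutive runs of $1,1,2,2,4,4,\dots$ slots. It starts at slot $r$ and is cut off at the end of the window.

Let $I$ be the largest $i$ for which both runs of length $2^i$ are complete. Let $\bar y_i^a$ be the average reward over arm $a$'s run of length $2^i$. Starting from $\bar y_I^a$, project successively onto the intervals
$$[\bar y_i^a-2\rho_i,\ \bar y_i^a+2\rho_i],\qquad i=I,I-1,\dots,0.$$
Call the result $\hat\nu_r^a$. It lies in $[0,1]$ and depends only on rewards of arm $a$. Define
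$$F^a=\sum_{r=1}^n y_r^a-2\sum_{r\text{ odd}}\hat\nu_r^a .$$

**Large differences.** Put $Y_r=y_r^1$ for odd $r$ and $Y_r=y_r^2$ for even $r$. Let $\operatorname{st}(x)=\operatorname{sign}(x)(|x|-3\rho)_+$. For $r<n$ define
$$\varphi_r=\operatorname{st}\big(Y_r-\operatorname{median}(Y_1,Y_r,Y_{r+1})\big),\qquad z_r=|\operatorname{st}(Y_r-Y_1)|,\qquad q_r=\sqrt{z_r/n}.$$
Set $\varphi_n=0$, and put $P_r=\varphi_r-\varphi_{r+1}$ for odd $r$. The median of three numbers lies between any two of them, so
$$|\varphi_r|\le z_r\le1,\qquad |\varphi_r|\le(|Y_r-Y_{r+1}|-3\rho)_+ .\tag{1}$$
The definitions give the identity
$$\sum_{r=1}^n(y_r^1-y_r^2)=(F^1-F^2)+2\sum_{r\text{ odd}}(\hat\nu_r^1-\hat\nu_r^2-P_r)+2\sum_{r<n}(-1)^{r+1}\varphi_r .\tag{2}$$

**Bets.** A *bet* $(r,b)$ plays arm 1 in slot $r$ and arm 2 in slot $r+1$, and so observes $D_r=y_r^1-y_{r+1}^2$. It then commits to one arm for the next $b$ slots. This is arm 1 with probability $(1+f(D_r))/2$, where
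$$f(x)=\max\{-1,\min\{1,x/(4\rho)\}\}.$$

---

**Duel.** Inputs: a window and two arms $k,k'$, possibly equal.

1. Toss a fair coin to assign the labels 1 and 2 to the two inputs.

2. Run one of the following five modes, chosen uniformly at random.

   - *Watch.* Draw $a\in\{1,2\}$ uniformly and play it throughout. Set $O=2(-1)^{a+1}F^a$.

   - *Probe.* Draw an odd slot $r$ uniformly. Play arm 1 before $r$, then follow the doubling schedule from $r$. Set $O=n(\hat\nu_r^1-\hat\nu_r^2-P_r)$.

   - *React.* Draw $a\in\{1,2\}$ uniformly. Play arm 1 in slot 1 and arm $a$ afterwards, with the following exceptions. After each slot $r<n$ with $r\equiv a\pmod 2$, draw $B_r\sim\text{Bernoulli}(q_r)$. If $B_r=1$, play the other arm in slot $r+1$. With $0/0=0$, set $O=4(-1)^{a+1}\sum_{r<n,\ r\equiv a}B_r\varphi_r/q_r$.

   - *Long bet.* Draw $r\in\{1,\dots,n\}$ uniformly. Place the bet $(r,\sqrt n)$ if it fits in the window. Play arm 1 elsewhere. Set $O=0$.

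   - *Short bets.* Draw $r\in\{1,\dots,n\}$ uniformly and play arm 1 through slot $r$. If $r<n$, play arm 2 in slot $r+1$, compute $h_r=(|D_r|-2\rho)_+$, and reassign the labels by a fresh fair coin; put $h_n=0$. With probability $h_r$, draw $\theta\in\{0,1,2\}$ uniformly and place the bets $(s,1)$ for all $s\equiv\theta\pmod3$ with $r+2\le s\le n-2$. Play arm 1 in all remaining slots. Set $O=0$.

3. Multiply $O$ by 5, and reverse its sign if the first input received label 2 in step 1. Clip the result to $[-60\lambda n,60\lambda n]$ and return it as $\Gamma$.

---

Each mode uses only rewards that it observes. The first three estimate the three terms of (2). The last two collect reward when the arms differ.

The full policy, which we call Randomized Duels (RD), holds one duel per batch. For positive probability vectors $u,p$, write
$$\mathcal D(u,p)=\sum_{k=1}^K\Big(\frac{u^k}{p^k}-1-\log\frac{u^k}{p^k}\Big).$$

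---

**RD.** Inputs: integers $n,m$ and a step size $\eta$.

1. Divide the horizon into batches of $m$ windows, that is, $mn^2$ periods. Let $p_1$ be uniform on the arms.

2. In each complete batch $j$:

   - Draw $k,k'$ independently from $p_j$, and draw one of the $m$ windows uniformly.
   - Run Duel$(k,k')$ in that window and play $k$ in the others. Set $\hat G_j=mn\Gamma$.
   - Let $p_{j+1}$ maximize $\eta\hat G_j\,p^k/p_j^k-\mathcal D(p,p_j)$ over positive probability vectors $p$.

3. Play any single arm in the remaining periods.

---

**Theorem 2 (Near-optimality).** *Let $2\le K\le T$ and $V\in[0,T]$, and put $\bar V=\max\{V,K^{3/4}T^{1/4}\}$. Let $n$ be the smallest power of 4 that is at least $16(T/\bar V)^{1/3}$. Let $\pi$ be RD with*
$$m=\Big\lceil\Big(\frac{T}{Kn^4}\Big)^{1/3}\Big\rceil,\qquad \eta=\frac{c_0}{\lambda m^2n^2},$$
*where $c_0$ is the absolute constant in Lemma 1. Then*
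$$\mathcal R^\pi(V,T)\le C(\log T)^{3/2}\Big(\sqrt{KT}+K^{1/3}V^{2/9}T^{4/9}\Big).$$

Together, the two theorems give
$$\mathcal R^*(V,T)=\widetilde\Theta\Big(\sqrt{KT}+K^{1/3}V^{2/9}T^{4/9}\Big).$$

**Key ideas in the proof of Theorem 2.** If the budget were spread evenly, the means would move by $O(1/n)$ in each window. This is also the sampling error over a window, so a single switch would give an adequate comparison.

A budget can instead be concentrated in a few large jumps. The local estimates adapt their averaging length to such jumps, and Watch corrects their bias. A brief but large difference between the arms would still give a uniformly placed probe too much variance. React therefore samples these differences at a higher rate once the observed arm has moved. The remaining excess second moment is paid for by the bets.

### 3.3 Further discussion

**The best arm in hindsight.** By Hoeffding's lemma,
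$$\mathbb E\max_k\sum_tX_t^k\le\max_k\sum_t\mu_t^k+\sqrt{T(\log K)/2}.$$
Both theorems therefore also hold when the benchmark is the arm with the largest realized total reward.

**Relation to the dynamic oracle.** For fixed $K$, Besbes et al. (2019) obtain regret of order $V^{1/3}T^{2/3}$ against an oracle that plays the best arm in every period. Our term $V^{2/9}T^{4/9}$ is the two-thirds power of that rate. Their regret thus takes the place of the horizon in the bound of Dekel et al. (2014).

## 4 Misspecified Variation

The proof of Theorem 2 shows that RD, tuned with input $V$, satisfies
$$R^\pi\le C(\log T)^{3/2}K^{1/3}\bar V^{2/9}T^{4/9}\Big(1+\frac{\mathcal V(\mu)}{\bar V}\Big)\tag{3}$$
in every environment. In particular, the single tuning $V=0$ gives regret $\widetilde O(\sqrt{KT})$ whenever $\mathcal V(\mu)\le K^{3/4}T^{1/4}$. By Theorem 1, no policy can guarantee this rate over a polynomially larger budget.

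Above that threshold, our optimal tuning uses $V$. We do not know whether one policy can attain the minimax rate for all budgets at once. The exact logarithmic factors also remain open.

## Appendix A. Proofs of main results

### Proof of Theorem 1

Stationary Bernoulli instances force regret at least $c\sqrt{KT}$ when $T\ge K$, even with free switching (Auer et al. 2002, proof of Theorem 5.1). It suffices to prove the second term for $V>0$.

**Step 1 (Preliminaries).** Set
$$L=\lfloor\log_2T\rfloor+1,\qquad \Delta=\lceil(T/V)^{2/3}\rceil,\qquad \sigma=\frac1{32L\sqrt\Delta},$$
$$M=\frac L{\sigma^2}+\Delta,\qquad \varepsilon=\Big(\frac K{8MT}\Big)^{1/3}\le1.$$
Split the horizon into $J=\lceil T/\Delta\rceil$ batches of length $\Delta$, the last possibly shorter.

Let $\operatorname{pa}(j)$ be $j$ minus the largest power of two dividing $j$. Define $W_0=0$ and $W_j=W_{\operatorname{pa}(j)}+\xi_j$, with independent $\xi_j\sim N(0,\sigma^2)$. Lemma 2 of Dekel et al. (2014) gives two properties:

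- Each $W_j$ with $j\le J$ is a sum of at most $L$ of the variables $\xi_i$.
- For each $i$, at most $L$ indices $j\le J$ satisfy $\operatorname{pa}(j)<i\le j$.

Draw an arm $\chi$ uniformly. For $t$ in batch $j$, let
$$Z_t^k=W_j+\varepsilon\mathbf 1\{k=\chi\}+\zeta_t^k,\qquad X_t^k=\mathbf 1\{Z_t^k>0\},$$
where the $\zeta_t^k$ are independent standard normals. Given $(W,\chi)$, the rewards are independent Bernoulli variables with means $\Phi(W_j+\varepsilon\mathbf 1\{k=\chi\})$, where $\Phi$ is the standard normal distribution function.

Let $\mathcal G$ be the event that $\max_j|W_j|\le1$ and $\sum_{j=1}^{J-1}|W_{j+1}-W_j|\le V$. The first condition fails with probability at most $2Te^{-1/(2L\sigma^2)}\le1/16$. The sum in the second has expectation at most $(T/\Delta)\,2\sigma\sqrt L\le V/16$. Markov's inequality gives $\mathbb P(\mathcal G)\ge7/8$.

On $\mathcal G$ we have $\mathcal V(\mu)\le V$, since $\Phi$ is 1-Lipschitz. Also, arm $\chi$ beats every other arm by at least $\varepsilon\Phi'(2)\ge\varepsilon/20$ in every period.

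**Step 2 (Information per switch).** Let $N_k$ be the number of pulls of arm $k$. We claim that under $\pi$,
$$\mathbb P(S\le\varepsilon T,\ N_\chi>T/2)\le3/4.\tag{4}$$
The event is empty if $\varepsilon T<1$. Otherwise, modify $\pi$ so that it stays on its current arm forever once another switch would take the count above $\varepsilon T$. It suffices to bound $\mathbb P(N_\chi>T/2)$ for the modified policy.

Let $S_k$ count its switches into or out of arm $k$, so that $\sum_kS_k\le2\varepsilon T$. Let $a_j$ be the first arm played in batch $j$, with $a_0=0$.

Consider an enlarged record of play containing the policy's random seed, every $Z_t^{\pi_t}$, and the variables $U_j=W_j+\varepsilon\mathbf 1\{a_j=\chi\}$. Here $U_0=0$, and $U_j$ is recorded just after $a_j$ is chosen. Let $\mathbb P_k$ be the law of the record given $\chi=k$. Let $\mathbb P_0$ be its law when no arm has an advantage.

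Under $\mathbb P_k$, conditional on the preceding record,
$$U_j\sim N\big(U_{\operatorname{pa}(j)}+\varepsilon[\mathbf 1\{a_j=k\}-\mathbf 1\{a_{\operatorname{pa}(j)}=k\}],\ \sigma^2\big),$$
and, for $t$ in batch $j$,
$$Z_t^{\pi_t}\sim N\big(U_j+\varepsilon[\mathbf 1\{\pi_t=k\}-\mathbf 1\{a_j=k\}],\ 1\big).$$
Under $\mathbb P_0$ the same formulas hold without the $\varepsilon$ terms.

If the first bracket is nonzero, some $i\in(\operatorname{pa}(j),j]$ has $\mathbf 1\{a_i=k\}\ne\mathbf 1\{a_{i-1}=k\}$. There are at most $S_k$ such indices $i$, and hence at most $LS_k$ such indices $j$. The second bracket can be nonzero only in a batch containing a switch involving $k$, and hence in at most $\Delta S_k$ periods. The chain rule gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_k)\le\tfrac12\varepsilon^2M\,\mathbb E_0S_k.$$
The events $\{N_k>T/2\}$ are disjoint. By Pinsker's and Jensen's inequalities,
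$$\frac1K\sum_k\mathbb P_k(N_k>T/2)\le\frac1K+\sqrt{\frac{\varepsilon^3MT}{2K}}\le\frac34.$$
This proves (4).

**Step 3 (Regret over the horizon).** Return to the original policy. With probability at least $1/8$, the event $\mathcal G$ holds and either $S>\varepsilon T$ or $N_\chi\le T/2$. In that case the nonnegative variable $S+\sum_t(\mu_t^\chi-\mu_t^{\pi_t})$ is at least $\varepsilon T/40$.

Some realization of $(W,\chi)$ in $\mathcal G$ therefore has regret at least $\varepsilon T/320$. Since $M\le2050L^3(T/V)^{2/3}$,
$$\varepsilon T\ge cK^{1/3}V^{2/9}T^{4/9}/L.\qquad\blacksquare$$

### Analysis of a single duel

Fix a window and inputs $k,k'$. Let $V_w$ be the variation of $\mu$ inside the window, and let $S_w$ be the number of switches made there. With sums over the periods of the window, define the cumulative gap and the *gain* by
$$G=\sum_t(\mu_t^k-\mu_t^{k'}),\qquad \Pi=\sum_t\Big(\mu_t^{\pi_t}-\frac{\mu_t^k+\mu_t^{k'}}2\Big).$$

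**Lemma 1.** *There are absolute constants $c_0\in(0,1/120]$ and $C$ such that, whenever $n^2\le T$,*
$$\Big|\mathbb E\Gamma-\frac Gn\Big|\le\frac1T,\qquad \mathbb E\Big[S_w-\Pi+\frac{c_0}\lambda\Gamma^2\Big]\le C(\lambda^3+\lambda nV_w).$$

**Proof.**

**Step 1 (Preliminaries).** For a given labelling, put
$$\nu_r^a=\mathbb Ey_r^a,\qquad g_r=\nu_r^1-\nu_r^2,\qquad v_r=\max_a|\nu_{r+1}^a-\nu_r^a|,\qquad v=\sum_{r<n}v_r,$$
with $v_r=0$ for $r\ge n$. Each difference $\nu_{r+1}^a-\nu_r^a$ is an average of $n$ differences $\mu_{t+n}^a-\mu_t^a$. A one-period increment appears in at most $n$ of these in total. Hence $v\le V_w$. Also $v\le n$, so $v^2\le nv$.

Define
$$x_r=(|g_r|-4\rho)_+,\qquad A=\sum_r|g_r|,$$
$$Q_1=n\sum_r\min\{|g_r|,\rho\}^2,\qquad Q_2=\Big(\sum_rx_r\Big)^2,\qquad Q=Q_1+Q_2.$$
These quantities do not depend on the labelling. We have $|g_r|\le x_r+4\min\{|g_r|,\rho\}$ and $|g_r-g_s|\le2v$. Using Cauchy–Schwarz for the first bound below,
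$$A^2\le32Q,\qquad \max_r|g_r|\le A/n+2v.\tag{5}$$

Let $\mathcal E$ be the event that, for both arms, every average over $\ell$ consecutive slots is within $\rho/\sqrt\ell$ of its mean, for all $\ell$. Hoeffding's inequality gives
$$\mathbb P(\mathcal E^c)\le4n^2e^{-2\lambda^2}\le4T^{-9}.$$
By (1), $|\varphi_r|/q_r\le\sqrt n$. Thus $O^2$, $|\Pi|$ and $S_w$ are always at most $Cn^3$, and $\mathcal E^c$ contributes at most a constant to their expectations.

Playing label 1 in slot $r$ gains $ng_r/2$, and playing label 2 gains $-ng_r/2$. Exchanging the labels reverses these signs. We will use the following symmetry: *any part of the schedule that is chosen independently of the labelling coin has zero expected gain.*

**Step 2 (Bias).** Condition on the labels and on all rewards. The means of $O$ in Watch, Probe and React are the three terms on the right of (2). Before clipping, the returned value therefore has expectation $G/n$.

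In Watch and Probe, $|O|\le3n$, so clipping has no effect. In React, it has an effect only if $\Sigma=\sum_rB_r|\varphi_r|/q_r$ exceeds $3\lambda n$. The summands are conditionally independent, lie in $[0,\sqrt n]$, and have means summing to at most $n$.

If $\sqrt n\le\lambda$, then $\Sigma\le\lambda n$ always. Otherwise, using $e^x\le1+2x$ on $[0,1]$,
$$\mathbb P(\Sigma>3\lambda n)\le e^{-3\lambda\sqrt n}\,\mathbb Ee^{\Sigma/\sqrt n}\le e^{(2-3\lambda)\sqrt n}\le e^{-\lambda^2}=T^{-5}.$$
Clipping changes the mean by at most $4n^{3/2}T^{-5}\le1/T$. This proves the first claim.

**Step 3 (Local estimates).** We show that on $\mathcal E$, for each arm $a$,
$$n\sum_{r\text{ odd}}(\hat\nu_r^a-\nu_r^a)^2\le C(\lambda^4+\lambda nv).\tag{6}$$
Fix an odd $r$. The two runs of length $2^i$ end at slot $r+2^{i+2}-3$. Maximality of $I$ gives $2^I>(n-r)/8$. With $v(r,i)=\sum_{s=r}^{r+2^{i+2}-1}v_s$, we have
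$$|\bar y_i^a-\nu_r^a|\le\rho_i+v(r,i).$$

Call $i\le I$ *calm* if $v(r,i)\le\rho_i$. The calm indices form an initial segment of $\{0,\dots,I\}$. The interval at a calm index contains $\nu_r^a$, so projecting onto it cannot increase the distance to $\nu_r^a$. If $i^*$ is the largest calm index, the final error is therefore at most $4\rho_{i^*}$. There are three cases.

- If $i^*=I$, the squared error is at most $128\rho^2/(n-r)$.
- If $i^*<I$, it is at most $32\rho_{i^*+1}^2\le32\rho_{i^*+1}v(r,i^*+1)$.
- If no index is calm, the error is at most $3\rho+v(r,0)\le4v(r,0)$. It is also at most 1, so its square is at most $4v(r,0)$.

Now $\sum_rv(r,i)\le2^{i+2}v$ and $\sum_{i:2^i\le n}2^i\rho_i\le C\lambda$. The squared errors thus sum to at most $C(\rho^2\log n+\lambda v)$. This gives (6), because $n\rho^2=\lambda^2$ and $\log n\le\lambda^2$.

**Step 4 (The estimation modes).** In this step and the next, expectations are conditional on the mode.

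*Watch.* There is at most one switch, and the expected gain is zero. On $\mathcal E$,
$$|F^a|\le\lambda+v+2\sum_{r\text{ odd}}|\hat\nu_r^a-\nu_r^a|.$$
Cauchy–Schwarz and (6) give $\mathbb EO^2\le C(\lambda^4+\lambda nv)$.

*Probe.* There are at most $C\log n\le C\lambda^2$ switches, and the expected gain is zero. On $\mathcal E$, (1) implies
$$|\varphi_r|\le(|g_r|+v_r-\rho)_+\qquad(r<n).\tag{7}$$
Take an odd $r\le n-3$ and put $u_r=v_r+v_{r+1}$. The medians in $\varphi_r$ and $\varphi_{r+1}$ share two arguments, so they differ by at most $|Y_r-Y_{r+2}|\le2\rho+u_r$. Each thresholding changes its argument by at most $3\rho$, and $|Y_r-Y_{r+1}-g_r|\le2\rho+v_r$. Therefore
$$|P_r-g_r|\le10\rho+2u_r.$$
If $|g_r|+2u_r\le\rho$, then (7) gives $P_r=0$. Otherwise $\rho\le\min\{|g_r|,\rho\}+2u_r$. In both cases,
$$|P_r-g_r|\le C\big(\min\{|g_r|,\rho\}+u_r\big).$$
For $r=n-1$, we have $|P_r-g_r|\le\min\{2,\,2|g_r|+v\}$. By (5), $n(P_r-g_r)^2\le C(A+nv)$ for this index. Since $\sum_{r\text{ odd}}u_r^2\le2v$, these bounds together with (5) and (6) yield
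$$\mathbb EO^2=2n\,\mathbb E\sum_{r\text{ odd}}(\hat\nu_r^1-\hat\nu_r^2-P_r)^2\le C(Q+\lambda^4+\lambda nv).$$

*React.* Put $H=\sqrt{A+3nv}$. On $\mathcal E$, (5) gives $z_r\le|g_1|+v\le H^2/n$. Hence $q_r\le H/n$ and $|\varphi_r|/q_r\le H$.

The schedule without exceptions has zero expected gain. An exception in slot $r+1$ adds at most two switches and loses at most $n|g_{r+1}|$. Thus
$$\mathbb ES_w\le C(1+H),\qquad \mathbb E\Pi\ge-AH-C.$$
By (7), $\sum_r|\varphi_r|\le A+v$ on $\mathcal E$. Conditional independence of the $B_r$ gives
$$\mathbb EO^2\le16\,\mathbb E\Big[\Big(\sum_r|\varphi_r|\Big)^2+\sum_r\frac{\varphi_r^2}{q_r}\Big]\le C\big(1+(A+v)^2+(A+v)H\big)\le C(1+Q+nv).$$

**Step 5 (The betting modes).** Define the 1-Lipschitz function
$$\psi(x)=\frac{|x|\min\{|x|,2\rho\}}{4\rho}.$$
Consider a bet $(r,b)$ under either labelling. Write $D_r=d+\xi$, where $d=\mathbb ED_r$, so that $|d-g_r|\le v_r$.

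Suppose $d\ge0$, and put $d'=\min\{d,2\rho\}$. Then $f(D_r)\ge f(d'+\xi)$. On $\mathcal E$, the right side equals $(d'+\xi)/(4\rho)$. Off $\mathcal E$, these two quantities differ by at most $\sqrt n$. Since $\mathbb E\xi=0$,
$$d\,\mathbb Ef(D_r)\ge\psi(d)-T^{-4}.$$
The case $d<0$ is symmetric.

Each committed slot $s$ satisfies $|g_s-d|\le2\sum_{i=r}^{r+b}v_i$. The expected gain from the committed slots is therefore
$$\frac n2\,\mathbb Ef(D_r)\sum_{s=r+2}^{r+b+1}g_s\ \ge\ \frac{nb}2\Big(\psi(g_r)-3\sum_{i=r}^{r+b}v_i-T^{-4}\Big).\tag{8}$$

*Long bet.* Here $b=\sqrt n$ and $S_w\le C$. Slots outside the commitment have zero expected gain. Averaging (8) over $r$ gives
$$\mathbb E\Pi\ge\frac b2\sum_{r\le n-b-1}\psi(g_r)-C(1+nv).$$
Since $n\ge2b+2$, each omitted term can be compared with a distinct included term: $\psi(g_r)\le\psi(g_{r-b-1})+2v$. It follows that
$$\mathbb E\Pi\ge\frac b4\sum_{r=1}^n\psi(g_r)-C(1+nv)\ge\frac{Q_1}{16\lambda}-C(1+nv).\tag{9}$$

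*Short bets.* For $r<n$, we have $x_r-v_r\le h_r\le|g_r|+v_r$ on $\mathcal E$. Always $0\le h_r\le1$. A sequence of bets uses at most $Cn$ switches, so $\mathbb ES_w\le C(1+A+v)$.

The slots through $r+1$ have zero expected gain by symmetry in the first labelling coin. Later slots outside the commitments have zero expected gain by symmetry in the second coin. The rewards used by the bets are independent of the decision to place them.

Each $s\in[r+2,n-2]$ is selected by $\theta$ with probability $1/3$, and $\psi(g_s)\ge x_s/2$. Thus (8) with $b=1$ gives
$$\mathbb E\Pi\ge\frac1{12}\sum_r\mathbb Eh_r\sum_{s=r+2}^{n-2}x_s-C(1+nv)\ge\frac1{12}\sum_{r+2\le s\le n-2}x_rx_s-C(1+nv).$$
Here we used $\sum_rv_r\sum_sx_s\le nv$. Since $x_r\le1$ and $\sum_rx_r\le A$, we have $\sum_{r<s}x_rx_s\ge(Q_2-A)/2$. Removing the pairs with $s=r+1$ or $s\ge n-1$ costs at most $3A$. Hence
$$\mathbb E\Pi\ge\frac{Q_2}{24}-C(1+A+nv).\tag{10}$$

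**Step 6 (Combining the modes).** Average over the five modes, and note that clipping cannot increase the second moment. For absolute constants $c_1,C_1>0$, Steps 4 and 5 give
$$\mathbb E\Gamma^2\le C_1(Q+\lambda^4+\lambda nv),$$
$$\mathbb E[S_w-\Pi]\le-\frac{c_1Q}\lambda+C\big(\lambda^2+nv+A+A^{3/2}+A\sqrt{nv}\big).$$
By Young's inequality and (5), for another absolute constant $C'$,
$$C\big(A+A^{3/2}+A\sqrt{nv}\big)\le\frac{c_1A^2}{64\lambda}+C'(\lambda^3+\lambda nv)\le\frac{c_1Q}{2\lambda}+C'(\lambda^3+\lambda nv).$$
Take $c_0=\min\{1/120,\ c_1/(2C_1)\}$. The total coefficient of $Q$ in the bound on $\mathbb E[S_w-\Pi+c_0\Gamma^2/\lambda]$ is then nonpositive. The second claim follows from $v\le V_w$. $\blacksquare$

### Proof of Theorem 2

We bound the mirror descent error by a second-moment term, apply Lemma 1 in each batch, and sum over batches.

**Step 1 (Preliminaries).** Let $k^*$ maximize $\sum_t\mu_t^k$. Define the probability vector $u$ by
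$$u^k=(1-1/T)\mathbf 1\{k=k^*\}+\frac1{KT}.$$
Then $\mathcal D(u,p_1)\le K\log T$ and $\sum_t(\mu_t^{k^*}-\langle u,\mu_t\rangle)\le1$.

Consider a complete batch $j$, and let $k$ be its first sampled arm. Put $\alpha=\eta\hat G_j$. Clipping ensures that $|\alpha|\le60c_0/m\le1/2$.

The function $\mathcal D$ is the Bregman divergence of $-\sum_k\log p^k$. Optimality of $p_{j+1}$ and the three-point identity give
$$\alpha\,\frac{u^k-p_{j+1}^k}{p_j^k}\le\mathcal D(u,p_j)-\mathcal D(u,p_{j+1})-\mathcal D(p_{j+1},p_j).$$
With $x=p_{j+1}^k/p_j^k$, we also have
$$\alpha(x-1)-\mathcal D(p_{j+1},p_j)\le\alpha(x-1)-(x-1-\log x)\le-\alpha-\log(1-\alpha)\le\alpha^2.$$
Add these inequalities and divide by $\eta$. Since $\eta\hat G_j^2=c_0\Gamma^2/\lambda$,
$$\hat G_j\Big(\frac{u^k}{p_j^k}-1\Big)\le\frac{\mathcal D(u,p_j)-\mathcal D(u,p_{j+1})}\eta+\frac{c_0}\lambda\Gamma^2.\tag{11}$$

**Step 2 (A single batch).** Let $\mathcal T_j$ be the set of periods in the batch, $V_j$ the variation inside it, and $S^{(j)}$ its number of switches. Write $\mathbb E_j$ for expectation given the history before the batch. Since the batch is complete, $n^2\le T$ and Lemma 1 applies.

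The window is chosen uniformly, so $\mathbb E_j[\hat G_j\mid k,k']$ is within $mn/T$ of $\sum_{t\in\mathcal T_j}(\mu_t^k-\mu_t^{k'})$. Averaging over $k$ and $k'$ yields
$$\mathbb E_j\Big[\hat G_j\Big(\frac{u^k}{p_j^k}-1\Big)\Big]\ge\sum_{t\in\mathcal T_j}\langle u-p_j,\mu_t\rangle-\frac{2mn}T.$$

Both sampled arms have law $p_j$. The expected reward in the batch is therefore $\sum_{t\in\mathcal T_j}\langle p_j,\mu_t\rangle+\mathbb E_j\Pi$. Moreover, $S^{(j)}\le S_w+2$ and $\mathbb E_jV_w\le V_j/m$. Combining these facts with (11), Lemma 1, and $mn\le T$,
$$\mathbb E_j\Big[\sum_{t\in\mathcal T_j}\big(\langle u,\mu_t\rangle-\mu_t^{\pi_t}\big)+S^{(j)}\Big]\le\frac{\mathcal D(u,p_j)-\mathbb E_j\mathcal D(u,p_{j+1})}\eta+C\Big(\lambda^3+\frac{\lambda nV_j}m\Big).$$

**Step 3 (Regret over the horizon).** There are at most $T/(mn^2)$ complete batches, and $\sum_jV_j\le\mathcal V(\mu)$. The remaining periods cost at most $mn^2+1$, which also covers the case of no complete batch. Summing and substituting for $\eta$,
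$$R^\pi\le C\lambda^3\Big[Km^2n^2+\frac T{mn^2}\Big(1+\frac{n^3\mathcal V(\mu)}T\Big)\Big].$$

The choice of $n$ gives
$$16(T/\bar V)^{1/3}\le n\le64(T/\bar V)^{1/3}\le64(T/K)^{1/4}.$$
Thus $T/(Kn^4)\ge64^{-4}$, so rounding changes $m$ by at most a constant factor. Both $Km^2n^2$ and $T/(mn^2)$ are then at most
$$CK^{1/3}T^{2/3}n^{-2/3}\le CK^{1/3}\bar V^{2/9}T^{4/9}.$$
Also $n^3/T\le C/\bar V$. This proves (3). The theorem follows because $\mathcal V(\mu)\le\bar V$ and
$$K^{1/3}\bar V^{2/9}T^{4/9}=\max\big\{\sqrt{KT},\ K^{1/3}V^{2/9}T^{4/9}\big\}.\qquad\blacksquare$$

## References

Agrawal, R., M. V. Hegde, and D. Teneketzis (1988). Asymptotically efficient adaptive allocation rules for the multiarmed bandit problem with switching cost. *IEEE Transactions on Automatic Control* 33(10).

Amir, I., G. Azov, T. Koren, and R. Livni (2022). Better best of both worlds bounds for bandits with switching costs. arXiv:2206.03098.

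Arora, R., O. Dekel, and A. Tewari (2012). Online bandit learning against an adaptive adversary: from regret to policy regret. *ICML*.

Auer, P., N. Cesa-Bianchi, Y. Freund, and R. E. Schapire (2002). The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing* 32(1), 48–77.

Besbes, O., Y. Gur, and A. Zeevi (2019). Optimal exploration–exploitation in a multi-armed bandit problem with non-stationary rewards. *Stochastic Systems* 9(4), 319–337. arXiv:1405.3316.

Bubeck, S., Y. Li, H. Luo, and C.-Y. Wei (2019). Improved path-length regret bounds for bandits. *COLT*. arXiv:1901.10604.

Cesa-Bianchi, N., T. Cesari, R. Colomboni, E. Esposito, F. Fusco, and T. Koren (2026). The price of partial information with switching costs: a complete characterization for feedback graphs. arXiv:2606.03851.

Cesa-Bianchi, N., O. Dekel, and O. Shamir (2013). Online learning with switching costs and other adaptive adversaries. *NIPS*.

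Dekel, O., J. Ding, T. Koren, and Y. Peres (2014). Bandits with switching costs: $T^{2/3}$ regret. *STOC*. arXiv:1310.2997.

Gan, C. (2026). Optimal bandits with switching costs: $(T/\log(T))^{2/3}$ regret. arXiv:2611.29438.

Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications* 35(3).

Rouyer, C., Y. Seldin, and N. Cesa-Bianchi (2021). An algorithm for stochastic and adversarial bandits with switching costs. arXiv:2102.09864.

Simchi-Levi, D., and Y. Xu (2019). Phase transitions in bandits with switching constraints. arXiv:1905.10825.

Wei, C.-Y., and H. Luo (2018). More adaptive algorithms for adversarial bandits. *COLT*.
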